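# Contextual Cascading Bandits with Hidden Cascade Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual cascading bandit, a user scans a ranked list and clicks the first attractive item. Choi, Lee and Oh showed that if every user is willing to scan the same known number $K$ of items, the regret is $\tilde{\mathcal O}(K\bar p^{K-1}d\sqrt T)$, where $\bar p<1$ bounds the probability of skipping an item. We let each user have their own cascade length, which is never revealed. We determine the minimax regret for every length distribution and every horizon $T\ge d^4$, up to logarithmic factors and a vanishing additive term. The known rate turns out to be fragile: an arbitrarily small fraction of early leavers drives the regret through a $T^{2/3}$ phase to $\bar p^{K/2}d\sqrt T$, halving the exponent. Our upper bounds come from a polynomial-time algorithm that learns from which of two randomly interchanged items is clicked. It also handles adversarial lengths. In general click models with unknown, changing position bias and at most $J$ clicks per round, it attains the optimal rate $\tilde{\mathcal O}(d\sqrt{JT})$.

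## 1 Introduction

Cascading bandits [7] and their contextual version [11] model learning to rank from clicks. Much of their theory concerns the cascade length $K$. Early regret bounds grew polynomially in $K$, and later work reduced this growth to a logarithm [17, 13, 4]. Choi, Lee and Oh [3] then proved an upper bound that decays exponentially in $K$.

These results treat the length as a known constant. In practice the user decides when to give up, which changes the problem in two ways. A round without a click becomes ambiguous, because the agent cannot tell which items were seen. The order of the list also affects the reward, so moving an uncertain item to the top, as in [4, 3], is no longer free.

Unknown user behavior has mainly been studied for a fixed set of items. `TopRank` [8] handles an unknown stationary click model without features. `RecurRank` [10] adds fixed linear features and leaves a polynomial gap in the list size. Yasuda et al. [18] allow a random browsing depth that the agent observes. These works leave open the following question:

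*How does the cascade length affect regret when users choose it and the agent never sees it?*

**Table 1.** Leading terms, omitting logarithms. $N$ is the number of items, $L$ is the list size, and $J\le L$ bounds the clicks per round. $\Phi_T$ is defined in (4).

| Paper | Features | User behavior | Regret |
|---|---|---|---|
| `UCB-CLB` [3] | changing, logistic | known length $K$ | $K\bar p^{K-1}d\sqrt T$ |
| `TopRank` [8] | none | unknown, stationary | $\sqrt{L^3NT}$ |
| `RecurRank` [10] | fixed, linear | unknown, stationary | $L\sqrt{dT\log N}$ |
| **Theorem 5.8** | changing, logistic | hidden lengths with known law $\rho$ | $\Phi_T(\rho)$, optimal |
| **Corollary 5.6** | changing, logistic | hidden adversarial lengths $K_t$ | $d\sqrt{\sum_t\bar p^{K_t-1}}$ |
| **Theorem 6.1** | changing, logistic | unknown, adversarial | $d\sqrt{JT}$, optimal |

The paper makes four contributions.

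- We give an explicit formula for the minimax regret under any length distribution (Theorem 5.8).
- We propose `Duel-CLB`, an efficient algorithm whose estimator needs no model of the lengths. Its regret still decays exponentially in the lengths when they are adversarial (Corollary 5.6).
- We show that no policy is minimax optimal for all distributions at once. Between a fixed length and an undetectable perturbation of it, we find the exact trade-off in exponents (Theorem 5.9).
- We obtain, to our knowledge, the first optimal regret bound for contextual ranking under unknown and changing examination probabilities (Theorem 6.1).

## 2 Fragile Dependence on Cascade Length

A poor choice at position $K$ matters only if the first $K-1$ items are skipped, which happens with probability up to $\bar p^{K-1}$. If the candidates for that position are tested there, only about $\bar p^{K-1}T$ users see them. This suggests regret $\bar p^{(K-1)/2}d\sqrt T$. If they are tested at the top, all $T$ users see them, which suggests $\bar p^{K-1}d\sqrt T$. Half of the exponent in [3] therefore comes from free reordering.

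Early leavers put a price on reordering. For $K\ge2$, let $\rho^\epsilon$ put mass $\epsilon$ on each of the lengths $1,\dots,K-1$ and the remaining mass on $K$. Suppose $\epsilon\le\min\{\bar p^K,1/(2K)\}$. Up to factors polynomial in $K$ and $\log T$, our results give the minimax regret

$$
\min\Big\{\bar p^Kd\sqrt T+\epsilon^{1/3}\big(\bar p^KdT\big)^{2/3},\ \ \bar p^{K/2}d\sqrt T\Big\}.\tag{1}
$$

For short horizons the agent reorders freely. For intermediate horizons it rations reordering and pays $T^{2/3}$. For long horizons it stops reordering, and the exponent is halved for every $\epsilon>0$.

## 3 Preliminaries

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$, $\|x\|_V=\sqrt{x^\top Vx}$, $\sigma_1(z)=e^z/(1+e^z)$ and $\sigma_0=1-\sigma_1$. We set $0/0=0$ and drop the round index when it is clear.

### 3.2 Problem Setting

In round $t$, the environment reveals features $x_{t,i}\in\mathbb R^d$ for $i\in[N]$. It also privately picks a distribution $\rho_t$ on $[L]$, where $L\le N$. Both choices may depend on all earlier rounds. The agent shows a list $C_t=(i_1,\dots,i_L)$ of distinct items.

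The user has length $K_t\sim\rho_t$ and finds item $i$ attractive with probability $w_{t,i}=\sigma_1(x_{t,i}^\top\theta^*)$. Given the start of the round, these draws are independent of each other and of the agent's randomization. The user clicks the first attractive item among the first $K_t$ positions. The agent sees only the position of the click, or that there was none. Taking each $\rho_t$ to be a point mass gives adversarial lengths.

Let $q_{t,K}(C)=\prod_{k\le K}(1-w_{t,i_k})$ be the no-click probability at length $K$. The list $C_t^*$ that sorts items by decreasing $w_{t,i}$ is optimal for every length. The regret is

$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T\big[q_{t,K_t}(C_t)-q_{t,K_t}(C_t^*)\big].
$$

The setting of [3] is the case $K_t=L$ for all $t$.

## 4 Algorithm

`Duel-CLB` keeps a coarse estimate $\bar\theta$ with Gram matrix $V$ and a fine estimate $\hat\theta$ with Gram matrix $H$. The norm bound $S$ and the parameters $\tau,\gamma,\beta$ are specified in Section 5. We say that item $a$ *beats* item $b$ if

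$$
(x_a-x_b)^\top\bar\theta>2\tau\qquad\text{or}\qquad(x_a-x_b)^\top\hat\theta>\beta\|x_a-x_b\|_{H^{-1}}.\tag{2}
$$

**Algorithm 1** `Duel-CLB`

*Input:* swap probabilities $(\nu_{jk})_{1\le j\le k\le L}$ with $\nu_0:=1-\sum\nu_{jk}\ge0$. The default is $\nu_0=1$.

*Initialize* $V=I_d$, $H=S^{-2}I_d$ and $\bar\theta=\hat\theta=0$. In each round:

1. **Calibrate.** If $\gamma\max_i\|x_i\|_{V^{-1}}>\tau$, show a maximizer $i$ first and fill the list arbitrarily. Add $x_ix_i^\top$ to $V$, refit $\bar\theta$, and end the round.
2. **Duel.** For $k=1,\dots,L$, do the following among the items not yet placed.
   - Pick an unbeaten item $a_k$ (any item, if none is unbeaten).
   - Among the items that $a_k$ does not beat, including itself, pick $b_k$ to maximize $\|x_{a_k}-x_{b_k}\|_{H^{-1}}$.
   - Toss a fair coin. Set $i_k=a_k$ on heads and $i_k=b_k$ on tails. An item that is not chosen stays available.
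3. **Swap.** With probability $\nu_{jk}$, move $i_k$ to position $j$, shift the items in between down, and *record* duel $k$ if $i_k$ is clicked. With probability $\nu_0$, show the list unchanged and record every clicked duel.
4. **Update** $H$ and $\hat\theta$ by (3).

### 4.1 Calibration at the First Position

The first position is always examined, so its feedback is unambiguous. We let $\bar\theta$ maximize, over $\|\theta\|\le S$, the logistic likelihood of the first-position responses from calibration rounds. Only polylogarithmically many such rounds occur. On-demand warm-up of this kind was used for generalized linear bandits in [16].

### 4.2 Length-Free Parameter Estimation

Given that duel $k$ is clicked, its coin shows heads with probability $w_{a_k}/(w_{a_k}+w_{b_k})$. The unknown probability of reaching that position cancels. For a recorded duel, let $Y=2$ on heads and $Y=-2$ on tails, and let $z=\sigma_0(x_{a_k}^\top\bar\theta)(x_{a_k}-x_{b_k})$. Summing over all recorded duels, we set

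$$
H=S^{-2}I_d+\sum zz^\top,\qquad\hat\theta=H^{-1}\sum Yz.\tag{3}
$$

This regression is misspecified. Calibration makes the bias of each duel a small fraction of its confidence width, which keeps the total bias under control. Apart from the rare refits of $\bar\theta$, a round costs $\mathcal O(N^2d+Nd^2+d^3)$ operations.

### 4.3 Priced Exposure Swapping

Step 3 adapts the exposure swapping of [4, 3]. Moving an item from position $k$ to position $j$ hurts only users whose length lies in $[j,k-1]$. The probabilities $\nu_{jk}$ decide how much information to buy at this price.

**Remark 1 (Comparison to earlier techniques).** Randomizing within pairs to cancel position bias is the idea of FairPairs [14]. Conditioning on the click is a partial likelihood in the sense of Cox [5], and [6] uses randomization to cancel additive confounding. Comparing the most uncertain plausible items follows [15], and the self-bounding treatment of bias follows [12].

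## 5 Regret Analysis

### 5.1 Regularity Condition

**Assumption 5.1.** $\|x_{t,i}\|\le1$ and $\|\theta^*\|\le S$ for a known $S\ge1$.

The case $S=1$ is the assumption of [3]. Put $\bar p=\sigma_1(S)$, $\underline p=1-\bar p$ and $\kappa=\bar p\,\underline p$. Then every $w_{t,i}$ and every $1-w_{t,i}$ lies in $[\underline p,\bar p]$. The positive constants $c_S,C_S$, and those hidden in $\asymp$, depend only on $S$.

**Definition 5.2.** For $K\sim\rho$, the *stake* and the *exposure* of position $k$ are

$$
g_k=\mathbb E\big[\bar p^{K-1}\mathbb 1\{K\ge k\}\big],\qquad h_k=\bar p^{k-1}\,\mathbb P(K\ge k).
$$

We write $g_{t,k}$ and $h_{t,k}$ when $\rho=\rho_t$. Define

$$
\Phi_T(\rho)=\max_{k\in[L]}\ \min_{j\le k}\ \min_{0\le n\le T}\left\{(g_j-g_k)\,n+g_kT\min\Big(1,\frac{d}{\sqrt{nh_j}}\Big)\right\}.\tag{4}
$$

In (4), the candidates for position $k$ are tested at position $j$ in $n$ rounds. The first term is the cost of these tests. The second is the cost of the remaining estimation error.

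### 5.2 Confidence Set

Let $J$ bound the number of clicks per round, so that $J=1$ until Section 6. Set

$$
D=d\log(1+4S^2JT)+2\log(2T),\quad\beta=6\sqrt D,\quad\gamma=\frac{2\sqrt D}{\kappa},\quad\tau=\min\Big\{\frac1{24\sqrt D},\,3\sqrt{\frac DJ}\Big\}.
$$

Let $\mathcal E_t$ be the event that $\|\bar\theta-\theta^*\|_V\le\gamma$ and $\|\hat\theta-\theta^*\|_H\le\beta$ at the start of round $t$.

**Proposition 5.3.** With probability at least $1-1/T$, the event $\mathcal E_t$ holds for all $t\le T$.

Define the *width* and the *gap* of duel $k$ by

$$
\omega_k=\sigma_0(x_{a_k}^\top\bar\theta)\min\{4\tau,\,2\beta\|x_{a_k}-x_{b_k}\|_{H^{-1}}\},\qquad\Delta_k=\max_{i\notin\{i_1,\dots,i_{k-1}\}}w_i-w_{i_k}.
$$

**Lemma 5.4.**

(a) There are at most $T_0:=8D^2/(\kappa\tau)^2=\mathcal O((D^3+JD)/\kappa^2)$ calibration rounds.

(b) The sum of $\omega^2$ over all recorded duels is at most $288D^2$.

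(c) If round $t$ is not a calibration round and $\mathcal E_t$ holds, then $\Delta_k\le3w_{i_k}\omega_k$ for all $k$.

The factor $w_{i_k}$ in (c) lets us charge regret to clicks, which are visible even though examinations are not. Both results are proved in Appendix A.

### 5.3 Regret Upper Bound

**Theorem 5.5 (Regret of `Duel-CLB`).** Let $I_{t,k}=\nu_0h_{t,k}+\sum_{j\le k}\nu_{jk}h_{t,j}$, and let $\bar g\le1$ be a deterministic upper bound on every $g_{t,1}$. For any $A\subseteq[L]$,

$$
\mathcal R(T)\le51D\sqrt{\mathbb E\sum_t\sum_{k\in A}\frac{g_{t,k}^2}{I_{t,k}}}
+\mathbb E\sum_t\Big[\sum_{j\le k}\nu_{jk}(g_{t,j}-g_{t,k})+\sum_{k\notin A}g_{t,k}\Big]+(T_0+1)\bar g.
$$

**Corollary 5.6 (Arbitrary hidden lengths).** With $\nu_0=1$, the algorithm uses no information about the lengths and satisfies

$$
\mathcal R(T)\le51D\sqrt{\underline p^{-1}\,\mathbb E\sum_t\bar p^{K_t-1}}+T_0+1.
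$$

**Discussion of Theorem 5.5.** For a fixed length $K=L$, the choice $\nu_{1k}=1/K$ recovers the leading term $K\bar p^{K-1}d\sqrt T$ of [3]. Corollary 5.6 keeps half of that exponent against any length sequence. By (1), no bound of this form holds with a larger exponent. The proofs are in Appendix B.

### 5.4 Regret Lower Bound

Let $\mathcal R_T^*(\rho)$ be the minimax regret when $\rho_t=\rho$ for all $t$ and the agent knows $\rho$. The worst case is over $N$, the features and $\theta^*$, subject to Assumption 5.1. We assume $d\ge2$ from here on.

**Theorem 5.7.** For every $\rho$ and $T$,

$$
\mathcal R_T^*(\rho)\ge\frac{\kappa\sqrt{\underline p}}{28L}\,\Phi_T(\rho).
$$

This holds even if $K_t$ is revealed after each round.

**Theorem 5.8 (Minimax regret).** For every $\rho$ and every $T\ge d^4$,

$$
\frac{c_S}{L}\,\Phi_T(\rho)\ \le\ \mathcal R_T^*(\rho)\ \le\ C_S\,L\log^3(T)\,\Phi_T(\rho).
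$$

The upper bound is attained by `Duel-CLB`. Both factors $L$ may be replaced by $C_S\log T$ at an additive cost of $\tilde{\mathcal O}(1/T)$.

**Remark 2 (Long horizons).** Suppose $\rho$ has full support. Every option $j<k$ in (4) then grows like $T^{2/3}$, so

$$
\Phi_T(\rho)/(d\sqrt T)\to\max_kg_k/\sqrt{h_k}.
$$

By Theorem 5.5, the default algorithm attains this rate up to $\sqrt L$ and logarithms, without knowing $\rho$.

Optimality at every horizon does require knowledge of $\rho$.

**Theorem 5.9 (Price of adaptation).** Let $K=L\ge2$ and $\epsilon=c\,\bar p^{K/2}/\sqrt T$, where $c>0$ is a sufficiently small constant depending on $S$. Suppose a policy has worst-case regret $R_0$ under the fixed length $K$ and $R_1$ under $\rho^\epsilon$. Then

$$
R_0\ge c_S\,\bar p^KT\min\Big\{\frac1K,\ \frac d{\sqrt{\bar p^KT+KR_1/\epsilon}}\Big\}.
$$

**Discussion of Theorem 5.9.** Take $T\ge K^2d^2\bar p^{-K}$ and write $R_i=\bar p^{\alpha_iK}\sqrt T$, ignoring factors polynomial in $d$, $K$ and $\log T$. By (1), the separate optima are $\alpha_0=1$ and $\alpha_1=5/6$. The theorem forces $2\alpha_0+\alpha_1\le5/2$ whenever $\alpha_0>1/2$. So any policy with the rate of [3] loses half its exponent under a perturbation that it cannot detect.

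Theorem 5.5 with $\nu_{1k}=\bar p^{(\alpha_1-1/2)K}/K$ attains every point of this frontier with $1/2\le\alpha_1\le5/6$. The proofs for this subsection are in Appendix C.

## 6 Extension to General Click Models

We now replace the length by an arbitrary *browsing rule*, which the environment picks privately in each round. The rule decides whether position $k$ is examined from a hidden random variable and from the items and clicks at earlier positions. The hidden variable is independent of the round's coins and attractions. Position 1 is always examined, an examined item is clicked if it is attractive, and at most $J$ clicks occur.

Let $\chi_t(C,k)$ be the probability that position $k$ of list $C$ is examined. As in [10], we assume that the sorted list minimizes examination:

$$
\chi_t(C,k)\ge\chi_t(C_t^*,k)\quad\text{for all }C\text{ and }k.\tag{5}
$$

This covers hidden lengths, the position-based model with arbitrary changing biases, and users who leave with a fixed probability after each click. The regret is the expected number of clicks lost relative to $C_t^*$.

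**Theorem 6.1.** Let $M_T\le JT$ be the total number of clicks received. With $\nu_0=1$, `Duel-CLB` satisfies

$$
\mathcal R(T)\le51D\sqrt{\mathbb E M_T}+J(T_0+1).
$$

If $L=J$ and $JT\ge d^2$, every policy has regret at least $\frac\kappa2(d-1)\sqrt{JT}$ on some instance.

The upper bound does not depend on $N$, and it depends on $L$ only through $J$. Its leading term is free of $\kappa$. The proof is in Appendix D.

## 7 Conclusion

With hidden cascade lengths, regret is determined by the stake and the exposure of each position. Long cascades reduce regret exponentially even when their lengths are adversarial and unobserved. Half of the exponent known for a fixed length comes from free reordering, and that half is eventually lost once users may stop at any position.

## A Confidence Sets and Duels

We use the following result of [1, Theorem 1].

**Lemma A.1.** Let $z_n$ be $\mathcal F_{n-1}$-measurable. Let $\eta_n$ be $\mathcal F_n$-measurable and $R$-sub-Gaussian given $\mathcal F_{n-1}$. Put $W_n=W_0+\sum_{s\le n}z_sz_s^\top$ with $W_0\succ0$. With probability at least $1-\delta$, for all $n$,

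$$
\Big\|\sum_{s\le n}\eta_sz_s\Big\|_{W_n^{-1}}^2\le R^2\Big(\log\frac{\det W_n}{\det W_0}+2\log\frac1\delta\Big).
$$

The matrix $V$ receives at most $T$ vectors of norm at most 1. The matrix $H$ receives at most $JT$ vectors of norm at most 2. With $\delta=1/(2T)$, the bracket is therefore at most $D$ for both.

If $W'=W+\sum zz^\top$, then $\det W'/\det W\ge1+\sum\|z\|_{W^{-1}}^2$. Hence

$$
\min\Big\{1,\sum\|z\|_{W^{-1}}^2\Big\}\le2\log\frac{\det W'}{\det W}.\tag{6}
$$

### A.1 Proof of Lemma 5.4

**(a)** The item shown first in a calibration round has $(\tau/\gamma)^2<\|x\|_{V^{-1}}^2\le1$. By (6), these quantities sum to at most $2D$. So there are at most $2D\gamma^2/\tau^2=T_0$ such rounds.

**(b)** The duels recorded in one round satisfy $\sum\omega^2\le4\beta^2\sum\|z\|_{H^{-1}}^2$. They also satisfy $\sum\omega^2\le16J\tau^2\le4\beta^2$. By (6), the total over all rounds is at most $8\beta^2D=288D^2$.

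**(c)** Every item has $|x_i^\top(\bar\theta-\theta^*)|\le\tau$. Together with the bound on $\hat\theta$, this shows that $w_a>w_b$ whenever $a$ beats $b$. So a best unplaced item $i^*$ is unbeaten. It follows that $a=a_k$ is unbeaten and that $i^*$ is a candidate for $b_k$.

Let $b$ be any candidate, and put $z_b=\sigma_0(x_a^\top\bar\theta)(x_a-x_b)$. Neither of $a,b$ beats the other, so (2) gives

$$
|(x_a-x_b)^\top\theta^*|\le\min\{4\tau,\,2\beta\|x_a-x_b\|_{H^{-1}}\}.
$$

Since $b_k$ maximizes the norm on the right, $|z_b^\top\theta^*|\le\omega_k$.

We have $(\log\sigma_1)'=\sigma_0$. By the mean value theorem, $\log(w_a/w_b)=\sigma_0(\xi)(x_a-x_b)^\top\theta^*$ for some $\xi$ between the two true logits. Both logits are within $3\tau$ of $x_a^\top\bar\theta$, and $\log\sigma_0$ is 1-Lipschitz. Thus, for some $\lambda\in[e^{-3\tau},e^{3\tau}]$,

$$
\log(w_a/w_b)=\lambda\,z_b^\top\theta^*,\qquad|\log(w_a/w_b)|\le\min\{4\tau,\,e^{3\tau}\omega_k\}.\tag{7}
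$$

Applying (7) to $b=i^*$ and $b=b_k$ gives $\log(w_{i^*}/w_{i_k})\le\min\{1/3,\,2.3\,\omega_k\}$. Since $e^y-1\le1.2y$ on $[0,1/3]$, we obtain $\Delta_k\le3w_{i_k}\omega_k$. ∎

### A.2 Proof of Proposition 5.3

**Coarse estimate.** Let $\xi=\sum(y-w)x$, summed over calibration rounds, where $y$ is the first-position response. By Lemma A.1 with $R=1/2$, with probability at least $1-1/(2T)$ we always have $\|\xi\|_{V^{-1}}\le\sqrt D/2$.

The logistic loss has curvature at least $\kappa$ on $[-S,S]$. The optimality of $\bar\theta$ therefore gives

$$
\frac\kappa2\sum\big(x^\top(\bar\theta-\theta^*)\big)^2\le\xi^\top(\bar\theta-\theta^*).
$$

Hence $u=\|\bar\theta-\theta^*\|_V$ satisfies $u^2\le4S^2+u\sqrt D/\kappa$. Since $2S\le1/\kappa$, we get $u\le2S+\sqrt D/\kappa\le\gamma$.

**Noise in the duels.** In each round, first reveal the length (or the hidden variable of Section 6) and the swap decision.

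- If there is no swap, process the duels in order. Before duel $k$, reveal the coins and attractions of all earlier positions.
- Under the swap $(j,k)$, process only duel $k$. Before it, reveal coins $1,\dots,k-1$ and the attractions of $i_1,\dots,i_{j-1}$.

In both cases, the revealed information determines the pair $(a_k,b_k)$ and whether its position is examined. The coin of duel $k$ and the attractions of $a_k,b_k$ are still fresh.

Now reveal only whether this duel is clicked. Given a click, heads has probability $w_{a_k}/(w_{a_k}+w_{b_k})$. So $Y$ has conditional mean $2\tanh(\psi/2)$, where $\psi=\log(w_{a_k}/w_{b_k})$. The noise $\eta=Y-2\tanh(\psi/2)$ is conditionally 2-sub-Gaussian.

Give unclicked duels $z=0$ and $\eta=0$, and reveal the rest of each round at its end. By Lemma A.1, with probability at least $1-1/(2T)$ we always have $\|\sum\eta z\|_{H^{-1}}\le2\sqrt D$.

**Bias in the duels.** Assume both noise bounds, and suppose inductively that $\mathcal E_s$ holds for all $s<t$. A duel recorded before round $t$ has bias $B=2\tanh(\psi/2)-z^\top\theta^*$. By (7) and $\tau\le1/24$,

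$$
|B|\le(e^{3\tau}-1)\omega+|\psi|^3/12\le4\tau\omega.
$$

Since $\sum zz^\top\preceq H$, Lemma 5.4(b) gives

$$
\Big\|\sum Bz\Big\|_{H^{-1}}\le\sqrt{\sum B^2}\le4\tau\sqrt{288}\,D\le3\sqrt D.
$$

Finally, $\hat\theta-\theta^*=H^{-1}\big(\sum\eta z+\sum Bz-S^{-2}\theta^*\big)$. Therefore $\|\hat\theta-\theta^*\|_H\le2\sqrt D+3\sqrt D+1\le\beta$, and $\mathcal E_t$ holds. ∎

## B Regret Upper Bound of Duel-CLB

### B.1 Proof of Theorem 5.5

The conditional regret of any round is at most $g_{t,1}\le\bar g$. Calibration rounds and rounds where $\mathcal E_t$ fails therefore cost at most $(T_0+1)\bar g$. Call the other rounds *good*. This property is determined at the start of the round.

**1. Regret of a good round.** Let $C=(i_1,\dots,i_L)$ be the list before swapping, and let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the sorted attraction probabilities. Put

$$
Q_k=\prod_{l<k}\frac{1-w_{i_l}}{\bar p}.
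$$

Then $1=Q_1\ge Q_2\ge\cdots$. One of the best $k$ items is still unplaced at step $k$, so $w_{(k)}-w_{i_k}\le\Delta_k$. Telescoping as in [7, 3],

$$
q_K(C)-q_K(C^*)=\sum_{k\le K}\bar p^{k-1}Q_k\,(w_{(k)}-w_{i_k})\prod_{k<l\le K}(1-w_{(l)})\le\bar p^{K-1}\sum_{k\le K}Q_k\Delta_k.
$$

Average over $K$ and apply Lemma 5.4(c). The regret of $C$ is at most

$$
3\sum_{k\in A}g_kQ_kw_{i_k}\omega_k+\sum_{k\notin A}g_k.
$$

The swap $(j,k)$ changes the set of the first $K$ items only when $j\le K<k$. It then adds at most $\bar p^K$ to the no-click probability. So its expected cost is at most $g_j-g_k$.

**2. Information from a good round.** Given the start of the round and all coins, duel $k$ is recorded with probability

$$
w_{i_k}\Big(\nu_0h_kQ_k+\sum_{j\le k}\nu_{jk}h_jQ_j\Big)\ge I_kQ_kw_{i_k}.
$$

By Lemma 5.4(b), $\mathbb E\sum_{t\text{ good}}\sum_kI_kQ_kw_{i_k}\omega_k^2\le288D^2$.

**3. Combining the two.** Since $Q_kw_{i_k}\le1$, the Cauchy–Schwarz inequality gives

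$$
3\,\mathbb E\sum_{t\text{ good}}\sum_{k\in A}g_kQ_kw_{i_k}\omega_k\le3\sqrt{288}\,D\sqrt{\mathbb E\sum_t\sum_{k\in A}\frac{g_{t,k}^2}{I_{t,k}}}.
$$

The theorem follows because $3\sqrt{288}<51$. ∎

### B.2 Proof of Corollary 5.6

Take $A=[L]$ and note that $I_k=h_k$. By Cauchy–Schwarz, $g_k^2/h_k\le\mathbb E[\bar p^{2K-k-1}\mathbb 1\{K\ge k\}]$. Summing over $k$ gives at most $\mathbb E[\bar p^{K-1}]/\underline p$. ∎

## C Regret Lower Bound

### C.1 Adversarial Construction

We place the usual hypercube instance [9, Chapter 24] behind $k-1$ known, slightly better items, which we call *anchors*. Showing the hypercube early is then a costly observation, as in partial monitoring [2].

Fix $k\in[L]$ and $0<\zeta\le1/(4L)$. Put $m=d-1$ and $r=\sqrt{\zeta/S}$. For $u,v\in\{\pm1\}^m$, define

$$
\theta_v=S\big(\sqrt{1-r^2},\ rv/\sqrt m\big),\qquad x_u=\big(-\sqrt{1-r^2},\ ru/\sqrt m\big).
$$

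Then $\|\theta_v\|=S$ and $\|x_u\|=1$. Writing $\mathrm{Ham}$ for Hamming distance,

$$
x_u^\top\theta_v=-S+2\zeta-\frac{2\zeta}m\mathrm{Ham}(u,v).
$$

Every round offers $L$ copies of each $x_u$, and $k-1$ anchors with feature

$$
\Big(-\frac{S-1/L}{S\sqrt{1-r^2}},\ 0\Big).
$$

An anchor has norm at most 1, because $S\sqrt{1-r^2}\ge S-\zeta$. Its logit is $-S+1/L$, which exceeds that of every non-anchor by at least $1/(2L)$.

For a given list, let $j\le k$ be the position of its first non-anchor. Let $u^{(1)},u^{(2)},\dots$ be its non-anchors in order.

**Lemma C.1.** Under $\theta_v$, the regret of the list is at least

$$
\frac\kappa e\left[\frac{g_j-g_k}{2L}+\frac{2\zeta}m\sum_{l=k}^Lg_l\,\mathrm{Ham}(u^{(l-k+1)},v)\right].\tag{8}
$$

*Proof.* Let $\delta_K$ be the sum of the $K$ largest logits minus the sum of the first $K$ logits in the list. After sorting, the first collection dominates the second term by term. On $[-S,S]$, the function $-\log\sigma_0$ has slope at least $\underline p$. Hence $\log(q_K(C)/q_K(C^*))\ge\underline p\,\delta_K$.

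Every logit is at most $-S+1/L$, so $q_K(C^*)\ge(\bar pe^{-1/L})^K\ge\bar p^K/e$. Therefore

$$
q_K(C)-q_K(C^*)\ge\frac\kappa e\,\bar p^{K-1}\delta_K.
$$

If $j\le K<k$, the optimal prefix consists of anchors, so $\delta_K\ge1/(2L)$.

If $K\ge k$, the optimal prefix has $k-1$ anchors and $K-k+1$ copies of $x_v$. The prefix of the list contains $u^{(1)},\dots,u^{(K-k+1)}$, and its other items are no better than anchors. So $\delta_K\ge\frac{2\zeta}m\sum_{l=k}^K\mathrm{Ham}(u^{(l-k+1)},v)$. Averaging over $K$ proves (8). ∎

Fix a policy. Let $n_j(v)$ be the expected number of rounds, under $\theta_v$, in which the first non-anchor is at position $j$.

**Lemma C.2.** Let $\Lambda>0$ and $\zeta=\min\{1/(4L),\,m\sqrt{\underline p/\Lambda}\}$. Suppose $\sum_{j\le k}n_j(v)h_j\le\Lambda$ for all $v$. Then the laws of the history under neighboring $v,v'$ are within total variation $1/2$. The regret, averaged over $v$, is at least

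$$
\frac{\kappa\zeta T}{2e}\sum_{l\ge k}g_l.\tag{9}
$$

*Proof.* Reveal $K_t$ after each round, which can only increase the divergence. A round whose first non-anchor is at position $j$ examines at most $\sum_{l\ge j}h_l\le h_j/\underline p$ non-anchors in expectation.

Passing from $v$ to $v'$ changes each non-anchor logit by $2\zeta/m$. Two Bernoulli laws whose logits differ by $s$ have KL divergence at most $s^2/8$. By the chain rule, the total divergence is at most $\zeta^2\Lambda/(2m^2\underline p)\le1/2$. Pinsker's inequality gives the first claim.

Now draw $v$ uniformly. Any guess of one coordinate based on the history is wrong with probability at least $1/4$. So each Hamming distance in (8) has mean at least $m/4$, which gives (9). ∎

### C.2 Proof of Theorem 5.7

Let $R$ be the worst-case regret of the policy, and let $k$ attain the maximum in (4). We may assume $g_k>0$. By (8), for every $\zeta$ and $v$,

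$$
n_j(v)\le\bar n_j:=\min\Big\{T,\ \frac{2eLR}{\kappa(g_j-g_k)}\Big\},
$$

where $\bar n_j=T$ if $g_j=g_k$.

Let $j\le k$ maximize $\bar n_jh_j$. Apply Lemma C.2 with $\Lambda=L\bar n_jh_j$. Since $m\ge d/2$, we have

$$
\zeta\ge\frac{\sqrt{\underline p}}{4L}\min\Big(1,\frac d{\sqrt{\bar n_jh_j}}\Big).
$$

The definition of $\bar n_j$ and the bound (9) now give

$$
\Phi_T(\rho)\le(g_j-g_k)\bar n_j+g_kT\min\Big(1,\frac d{\sqrt{\bar n_jh_j}}\Big)\le\frac{2eLR}\kappa+\frac{8eLR}{\kappa\sqrt{\underline p}}\le\frac{28LR}{\kappa\sqrt{\underline p}}.\qquad∎
$$

### C.3 Proof of Theorem 5.8

The lower bound is Theorem 5.7. For the upper bound, let $(j_k,n_k)$ attain the inner minimum in (4) for each $k$. Set $\nu_{j_kk}=n_k/(LT)$, set the other swap probabilities to zero, and let $A=\{k:n_kh_{j_k}\ge d^2\}$. Write $\Phi=\Phi_T(\rho)$. We bound the terms of Theorem 5.5 in turn.

- For $k\in A$, we have $Tg_k^2/I_k\le LT^2g_k^2/(n_kh_{j_k})\le L\Phi^2/d^2$. So the first term is at most $51(D/d)L\Phi$.
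- The swaps cost $\sum_k(g_{j_k}-g_k)n_k/L\le\Phi$.
- Each $k\notin A$ costs $g_kT\le\Phi$.
- Taking $k=1$ in (4) gives $\Phi\ge g_1d\sqrt T\ge g_1d^3$. So $(T_0+1)g_1\le C_S(D/d)^3\Phi$.

The upper bound follows because $D/d\le C_S\log T$.

For the last claim, let $L'$ be the least integer with $\bar p^{L'-1}\le T^{-3}$. If $L>L'$, replace $K$ by $\min\{K,L'\}$. The original and truncated interactions coincide unless some user skips $L'$ items, which has probability at most $T^{-2}$. So the regret of any policy changes by $\mathcal O(1/T)$.

For $j\le k\le L'$, truncation preserves $h_j$ and $g_j-g_k$, and it changes $g_k$ by at most $T^{-3}$. Each position $k>L'$ contributes at most $T^{-2}$ in (4). Thus $\Phi_T$ changes by at most $T^{-2}$, and we apply the first claim with $L'$ in place of $L$. ∎

**Derivation of (1).** Under $\rho^\epsilon$ we have $g_k\asymp\bar p^K$ and $h_j\asymp\bar p^j$, and $g_j-g_k\asymp\epsilon h_j$ for $j<k$. Up to constants, the options $j<k$ in (4) amount to minimizing

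$$
\epsilon s+\bar p^KT\min(1,d/\sqrt s)\quad\text{over }0\le s\le T.
$$

For $T\ge d^2$ and $\epsilon\le\bar p^K$, this gives the first entry of (1), which is at most $2\bar p^KT$. The option $j=k$ gives $\min\{\bar p^KT,\ \bar p^{K-k/2}d\sqrt T\}$. This is largest at $k=K$, which yields (1).

### C.4 Proof of Theorem 5.9

Use the construction with $k=K=L$. Under $\rho^\epsilon$, we have $g_j-g_K\ge\epsilon h_j$ for $j<K$. By (8), the hypothesis of Lemma C.2 holds with

$$
\Lambda=\bar p^{K-1}T+\frac{2eKR_1}{\kappa\epsilon}.
$$

For the corresponding $\zeta$, the observed histories of neighboring instances are within total variation $1/2$ under $\rho^\epsilon$.

Now fix $v$ and a list, and pass from the fixed length $K$ to $\rho^\epsilon$. The probability of a click at position $l$ is multiplied by $1-(l-1)\epsilon$. The no-click probability, which was at least $\bar p^K/e$, rises by at most $\epsilon/\underline p$.

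Bound the KL divergence by the $\chi^2$ divergence in each round. The two observed histories then have divergence at most

$$
T\epsilon^2\big(K^2+e\,\underline p^{-2}\bar p^{-K}\big)\le1/32
$$

for small enough $c$. Their total variation distance is therefore at most $1/8$.

By the triangle inequality, neighboring instances are within total variation $3/4$ under the fixed length. For uniform $v$, the Hamming distance in (8) then has mean at least $m/8$. Hence $R_0\ge\kappa\zeta T\bar p^{K-1}/(4e)$. Substituting the value of $\zeta$ completes the proof. ∎

## D Proof of Theorem 6.1

**Upper bound.** Appendix A uses the user's behavior in only three ways: position 1 is examined, at most $J$ clicks occur, and examination of a position is determined before its coin and attraction are revealed. So Proposition 5.3 and Lemma 5.4 still hold.

Rounds that are not good cost at most $J(T_0+1)$ in total. In a good round, (5) and Lemma 5.4(c) bound the regret by

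$$
\sum_k\big[\chi(C^*,k)w_{(k)}-\chi(C,k)w_{i_k}\big]\le\sum_k\chi(C,k)\Delta_k\le3\sum_k\chi(C,k)w_{i_k}\omega_k.
$$

Given the coins, $\chi(C,k)w_{i_k}$ is the probability that duel $k$ is recorded. By Cauchy–Schwarz and Lemma 5.4(b), the good rounds cost at most

$$
3\,\mathbb E\sum_{\text{recorded}}\omega\le3\sqrt{288}\,D\sqrt{\mathbb EM_T}.
$$

**Lower bound.** Let every user examine all $J$ positions. Use the items of Appendix C.1 without anchors, and take $\zeta=m/\sqrt{JT}$. Without anchors the construction needs only $\zeta\le S$, which holds here.

Neighboring instances have KL divergence at most $JT\zeta^2/(2m^2)=1/2$. As in Lemma C.2, each displayed item has mean Hamming distance at least $m/4$ from a uniform $v$. Since $\sigma_1'\ge\kappa$ on $[-S,S]$, each displayed item loses at least $\kappa\zeta/2$ clicks on average. The total loss is at least $\kappa m\sqrt{JT}/2$. ∎

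## E Limitations

The constants in Theorem 5.8 depend on $S$, so that characterization is not uniform as click probabilities tend to zero. As in [3], the lower bounds use exponentially many items in $d$, and smaller catalogs may allow a better dependence on $d$. Calibration needs the first position to be examined, and we have not optimized its additive cost $\tilde{\mathcal O}(d^3/\kappa^2)$. This paper contains no experiments.
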